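# A Query Complexity Dichotomy for Entropy Regularized Robust MDPs with Polytopic Ambiguity and a Linear Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for robust Markov decision processes (MDPs) with large state spaces usually require features that approximate the values of many policies and kernels. We ask what is possible when the features represent only the optimal value. We study episodic entropy regularized robust MDPs with a simulator, in which nature mixes finitely many base kernels at each state using weights from a known set $W$. For every fixed polytope $W$ we prove a dichotomy. If $W$ is a product over actions, which is the $(s,a)$-rectangular case, then $\widetilde{\mathcal O}(\epsilon^{-2}+\tau^{-2})$ queries suffice at accuracy $\epsilon$ and temperature $\tau$. The hidden factor is polynomial in the feature dimension, horizon and parameter norm, and no coverage assumption is needed. For every other polytope, superpolynomially many queries are necessary even at constant accuracy and temperature. With inverse polynomial approximation error, the lower bound becomes exponential in a power of the problem size. A quadratic penalty on nature restores a polynomial bound for every compact convex $W$, provided that the penalized optimal value is linear. All bounds count queries rather than computation.

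## 1. Introduction

A robust MDP seeks the policy with the least worst-case cost over an ambiguity set of transition kernels. In an $(s,a)$-rectangular set (Iyengar, 2005; Nilim and El Ghaoui, 2005), nature perturbs each action separately. In an s-rectangular set (Wiesemann et al., 2013), the actions of a state may share one perturbation. Both models admit dynamic programming, and much recent work extends guarantees from the first model to the second.

Chen and Huang (2024) carry this program to large state spaces using entropy regularization, linear kernels and linear features. Their error bound involves the worst approximation error over all policies and kernels, together with a distribution mismatch coefficient. Such uniform approximation is demanding. In the episodic setting, exact representation by $d$ features leaves at most $d$ states at which nature's choice matters (Proposition 1).

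Non-robust MDPs need much less. With a constant number of actions, it suffices that the optimal value function alone is linear (Weisz et al., 2021a). This raises two questions.

> ***Q1:*** *Can entropy regularized robust MDPs be solved with polynomially many queries when only the optimal value is linear?*

> ***Q2:*** *Is s-rectangularity intrinsically harder than $(s,a)$-rectangularity in this setting?*

Table 1: Results for large state spaces. The first two rows are discounted and the others are episodic. $N$ bounds the dimension, horizon and parameter norm.

| Work | Ambiguity | Features approximate | Queries |
|---|---|---|---|
| Chen and Huang (2024) | s-rectangular | Q functions of all policies and kernels | $\widetilde{\mathcal O}(\epsilon^{-7})$ |
| Li et al. (2026) | s-rectangular mixtures | Q functions of the pairs evaluated | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| Weisz et al. (2021a) | none, $A$ actions | optimal value | $\mathrm{poly}((dH/\epsilon)^A)$ |
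| Theorem 1(i) | fixed product polytope | optimal regularized value | $\widetilde{\mathcal O}(\epsilon^{-2}+\tau^{-2})$ |
| Theorem 2(a) | any other fixed polytope | optimal regularized value | $N^{\Omega(\ln N/\ln\ln N)}$ necessary |

### 1.1. Our Contributions

**Dichotomy:** For a fixed polytope of mixture weights and a fixed temperature, polynomial query complexity is possible exactly when the polytope is $(s,a)$-rectangular (Corollary 1). Hardness already appears with two actions that share one scalar parameter at each state. To our knowledge, no such separation of the two rectangularity models was known for entropy regularized planning.

**Algorithm:** For a fixed product polytope, Algorithm 1 has an $\epsilon^{-2}$ rate up to logarithms. It needs no mismatch coefficient, tolerates inverse polynomial approximation error, and queries only states it has already seen.

**Regularizing Nature:** If nature is also regularized, the same algorithm handles every compact convex weight set, with polynomial dependence on the numbers of actions and base kernels. Without this penalty, one shared scalar parameter and polynomially many actions can force $\exp(N^{\Omega(1)})$ queries at inverse polynomial temperature, even under exact realizability (Theorem 2(c)).

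### 1.2. Related Works

**Robust MDPs with Large State Spaces:** Mai and Jaillet (2021) study the entropy regularized model. Satheesh et al. (2026) improve the sample complexity of Chen and Huang (2024) to $\mathcal O(\epsilon^{-5})$, still with a mismatch coefficient. Li et al. (2026) obtain $\widetilde{\mathcal O}(\epsilon^{-2})$ by approximate policy iteration, and we adopt their mixture ambiguity sets. These guarantees use assumptions beyond realizability of the optimal value, so they do not conflict with our lower bounds.

**Planning with a Linear Optimal Value:** We take optimism and the test on products of residuals from TensorPlan (Weisz et al., 2021a). The lower bounds of Weisz et al. (2021b; 2022) use a number of actions that grows with the problem size. We borrow their idea of hiding a vector while the observable signal shrinks geometrically. Theorem 2(a,b) keeps the choices of both players fixed.

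**Regularization in Planning:** Grill et al. (2019) exploit the quadratic error of linearizing a regularized Bellman operator. Foster et al. (2025) use regularization under linear realizability in non-robust problems. Restarting when an unfamiliar feature appears follows Yin et al. (2022) and Mhammedi et al. (2024). Theorem 1(ii) is a fairly direct use of these ideas. Theorem 1(i) must also handle a maximization that remains nonsmooth.

## 2. Problem Settings

### 2.1. Entropy Regularized Robust MDP

The state space is finite but arbitrarily large, and has $H$ layers. Each transition enters the next layer or a terminal state $\perp$, and the last layer leads to $\perp$. State $s$ has a nonempty action set $\mathcal A(s)\subseteq\{1,\dots,A\}$. For $j=1,\dots,k$, a base kernel $p_j(\cdot|s,a)$ generates a cost $c\in[-1,1]$ and a next state $s'$.

Let $W\subseteq(\Delta^k)^A$ be a known compact convex set, where $\Delta^k$ is the probability simplex in $\mathbb R^k$. At each state nature selects $\xi\in W$, and action $a$ then follows $\sum_j\xi_{aj}p_j(\cdot|s,a)$. The resulting ambiguity set is s-rectangular. Two types of $W$ will be important.

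- $W$ is a **product** if $W=W_1\times\dots\times W_A$. The ambiguity set is then $(s,a)$-rectangular.
- $W$ is **shared** if $W=\{(w,\dots,w):w\in\Xi\}$, where $A\ge2$ and $\Xi$ has more than one point. The large state space experiment of Chen and Huang (2024) has this form.

For $\tau\in(0,1]$, an action distribution $\pi$ and a matrix $M$ with rows $M_a\in\mathbb R^k$, define

$$\Psi_s(\pi,M)=\max_{\xi\in W}\sum_{a\in\mathcal A(s)}\pi_a\langle\xi_a,M_a\rangle+\tau\,\mathrm{KL}(\pi\|\mathrm{unif}),\qquad G_s(M)=\min_\pi\Psi_s(\pi,M).$$

The KL term differs from negative entropy by the known cost $\tau\ln|\mathcal A(s)|$. Write $\mathrm{smin}(q)=-\tau\ln(\mathrm{mean}_a\,e^{-q_a/\tau})$. The minimax theorem gives

$$G_s(M)=\max_{\xi\in W}\mathrm{smin}\big((\langle\xi_a,M_a\rangle)_{a\in\mathcal A(s)}\big).\tag{1}$$

We say that **nature is regularized** if $\frac\tau2\|\xi-\bar\xi\|^2$, for a fixed $\bar\xi\in W$, is subtracted inside these maxima. Nature is not regularized unless we say so. In both cases $G_s$ commutes with adding a constant to all entries, and $G_s$ and $\Psi_s(\pi,\cdot)$ are 1-Lipschitz in the entrywise norm $\|\cdot\|_\infty$.

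Let $M_s[V]_{aj}=\mathbb E_{p_j(\cdot|s,a)}[c+V(s')]$. The optimal robust value and the robust value of a policy $\pi$ vanish at $\perp$ and satisfy

$$V^*(s)=G_s(M_s[V^*]),\qquad V^\pi(s)=\Psi_s(\pi(\cdot|s),M_s[V^\pi]).$$

The **regret** of an action distribution $\pi$ at $s$ is $\Psi_s(\pi,M_s[V^*])-V^*(s)$. A policy that is $\epsilon$-optimal from $s$ has regret at most $\epsilon$ at $s$.

### 2.2. Linear Realizability and Planning

**Assumption 1.** *There are features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|\le1$ and $\phi(\perp)=0$, and an unknown $\theta^*$ with $\|\theta^*\|\le B$, such that $|V^*(s)-\phi(s)^\top\theta^*|\le\zeta$ for all $s$. The bound $B\ge1$ is known.*

A **query** $(s,a,j)$ returns an independent sample $(c,s')\sim p_j(\cdot|s,a)$, together with $\phi(s')$ and $\mathcal A(s')$. A planner with **local access** may query its input state and states returned earlier. A planner with **global access** knows all features and action sets and may query any state.

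The next observation explains why we do not assume realizability for all kernels.

**Proposition 1.** *Fix a policy $\pi$ and a choice $\xi(\cdot)$ of nature. Suppose the Q functions of $\pi$ under all choices of nature lie in one $d$-dimensional linear space. Then there are at most $d$ states $s$ at which changing $\xi(s)$ alone can change $Q(s,\cdot)$.*

*Proof.* For each such $s$, take a change in the Q function caused by changing $\xi(s)$. It is nonzero at $s$ and zero at every other state in the same or a later layer. This triangular pattern makes the changes linearly independent. □

## 3. Polynomial Query Planning

We treat two cases.

- **(i)** $W$ is a product polytope with $m$ vertices.
- **(ii)** $W$ is any compact convex set and nature is regularized. Here we set $m=1$.

### 3.1. Optimistic Planning with Local Models

Near any matrix, $G_s$ is a maximum of at most $m$ affine maps, up to quadratic error.

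**Proposition 2** (Local model). *In cases (i) and (ii), fix $s$, $\widehat M$ and $\delta>0$. There are a saddle point $(\hat\pi,\hat\xi)$ for $G_s(\widehat M)$ and at most $m$ affine maps $g_i$ such that*

$$g_1(M)=G_s(\widehat M)+\sum_{a,j}\hat\pi_a\hat\xi_{aj}(M-\widehat M)_{aj},\qquad g_1(\widehat M)=\max_i g_i(\widehat M).$$

*Moreover, whenever $\|M-\widehat M\|_\infty\le\delta$,*

$$\big|\max_i g_i(M)-G_s(M)\big|\le k\delta^2/\tau,\qquad \max_i g_i(M)-\min_i g_i(M)\le4\delta.$$

Given $\epsilon\in(0,1]$, set $\epsilon'=\min(\epsilon,\tau/k)$ and

$$\Gamma=\sqrt E\,(50H\sqrt E)^m,\qquad\delta=\frac{\epsilon'}{\Gamma},\qquad\delta_0=\frac{\delta}{2\sqrt E},\qquad\delta_1=\frac{\delta_0}{5H},$$

where $E$ is the least positive integer satisfying

$$E\ge2(d+1)^m\log_2\!\big(2+2\Gamma^2(4B^2/\delta)^{2m}\big).\tag{2}$$

The right side grows logarithmically in $E$. Hence $E$ exists, and $\Gamma\le\big(2dH\log_2(2B/\epsilon')\big)^{\mathcal O(m^2)}$.

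The algorithm maintains one set $\Theta$, initially $\{\theta:\|\theta\|\le B\}$, across all recursive calls. The **width** of a state $s$ is $\max_{\theta,\theta'\in\Theta}\phi(s)^\top(\theta-\theta')$. The sample sizes $n_0,n_1$ are specified in Appendix C.

**Algorithm 1: Plan$(s_0)$.** Repeat the following *pass* until one returns.

1. Choose $\theta^+\in\arg\max_{\theta\in\Theta}\phi(s_0)^\top\theta$.
2. Run $n_1$ trajectories from $s_0$ to $\perp$. At each nonterminal state $s$:
   - **(a)** Draw $n_0$ samples for every $(a,j)$. Let $\widetilde M(\theta)_{aj}$ be their average of $c+\phi(s')^\top\theta$.
   - **(b)** If a sampled $s'$ has width above $\delta$, obtain a value $v$ from Plan$(s')$. Add the constraint $|\phi(s')^\top\theta-v|\le\delta_0$ to $\Theta$ and abandon the pass.
   - **(c)** Apply Proposition 2 at $\widehat M=\widetilde M(\theta^+)$, and set $\rho_i(\theta)=g_i(\widetilde M(\theta))-\phi(s)^\top\theta$. If $\rho_1(\theta^+)<-\delta_1$, add the constraint $\prod_i\frac{|\rho_i(\theta)|}{5\delta}\le\frac1\Gamma$ to $\Theta$ and abandon the pass.
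   - **(d)** Draw $a\sim\hat\pi$ and $j\sim\hat\xi_a$. Move to a uniformly chosen one of the $n_0$ successors sampled for $(a,j)$.
3. Return $\phi(s_0)^\top\theta^+$ and the last $\hat\pi$ computed at $s_0$.

The algorithm stops with an arbitrary output if $\Theta$ becomes empty or more than $3HE$ passes are needed in total.

### 3.2. Query Complexity of Algorithm 1

**Theorem 1.** *In case (i) or (ii), let Assumption 1 hold with $\zeta\le\epsilon'/\Gamma^2$, and let $\beta\in(0,1)$. Algorithm 1 uses local access and at most*

$$AkB^2\,\Gamma^{\mathcal O(1)}\big(\epsilon^{-2}+k^2\tau^{-2}\big)\ln^2(2Ak/\beta)$$

*queries. With probability at least $1-\beta$, it returns a value within $\epsilon$ of $V^*(s_0)$ and an action distribution with regret at most $\epsilon/(2H)$. Calling it afresh at every visited state, with $\beta=\epsilon/(2H(6B+\ln A))$, induces a policy with $V^\pi\le V^*+\epsilon$.*

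**Proof Sketch of Theorem 1.** Extrapolating from evaluated states enlarges the error from $\delta_0$ to $\delta$. Repeating this over $H$ layers would cost an exponential factor. However, once successor values are known within $\delta$, Proposition 2 replaces the game by a maximization over $m$ choices, with error $\mathcal O(k\delta^2/\tau)$. An optimistic test on that problem recovers accuracy $\delta_0$, so the error does not compound. The full proof is in Appendix C.

## 4. Lower Bounds for s-Rectangular Sets

### 4.1. Curvature Created by Coupling

A polytope that is not a product has an edge along which nature changes two actions at once. On this edge, the agent's regularizer acts as an approximately quadratic cost for nature.

**Proposition 3.** *Let $W$ be a non-product polytope or a shared set, and let $\mathcal A(s)=\{1,\dots,A\}$. There are matrices $Z,U$, a constant $b_0>0$ and a function $I(t)=t^2/2+\sum_{l\ge3}I_lt^l$ analytic near zero, all depending only on $W$, such that*

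$$G_s\big(\tau b(Z+tU)\big)=\tau I(t)\qquad\text{for }0<b\le b_0,\ |t|\le b/2.$$

A perturbation of size $\tau b^2$ therefore produces a curved response of the same order, however small $b$ is. Proposition 2 excludes this for product polytopes.

### 4.2. Query Lower Bounds

**Theorem 2.** *Let $W$ be a non-product polytope or a shared set. There is $\epsilon_W>0$ such that the following holds for all sufficiently large $N$ and all $\tau\in[N^{-1/20},1]$. Consider instances satisfying Assumption 1 with $d,H,B\le N$. Suppose a planner with global access estimates $V^*(s_0)$ within $\epsilon_W$ with probability at least $2/3$ on every such instance. Then its worst-case number of queries is at least*

- *(a) $N^{\Omega(\ln N/\ln\ln N)}$ if $\zeta=0$;*
- *(b) $\exp\big(\Omega(N^{1/\lceil5r+5\rceil})\big)$ if $\zeta=N^{-r}$, for any fixed $r>0$;*
- *(c) $\exp\big(\Omega(N^{1/40})\big)$ if $\zeta=0$, $\tau=N^{-1/20}$, and $W$ is shared with $\Xi$ fixed and $A=\lfloor N^{1/40}\rfloor$. Here the constants depend only on $\Xi$.*

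*The same bounds hold for returning an action distribution with regret at most $\epsilon_W$.*

**Proof Sketch of Theorem 2.** State values are polynomials in a hidden vector $x\in\{\pm1\}^n$. Nature's maximization turns part of a linear form into a square. Proposition 3 turns that square into a much smaller linear form, up to a Taylor remainder. Repetition shrinks the dependence on $x$ exponentially without increasing the degree. The identities fail only at states strongly correlated with $x$, which are hard to find. The full proof is in Appendix E.

Theorems 1(i) and 2(a) give the dichotomy.

**Corollary 1.** *Fix a polytope $W$ and $\tau\in(0,1]$. Under Assumption 1 with $\zeta=0$, planning with $\mathrm{poly}(d,H,B,1/\epsilon)$ queries is possible if and only if $W$ is a product.*

**Comparison of the Two Models:** For fixed $W$ and $\epsilon$, Theorem 1(i) tolerates $\zeta=N^{-r}$ when $r$ is large enough. Theorem 2(b) thus gives a gap between polynomial and $\exp(N^{\Omega(1)})$ queries under the same approximation assumption.

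## 5. Conclusion

When only the optimal regularized value is linear, $(s,a)$-rectangularity is the exact condition for polynomial query planning among fixed polytopes of mixture weights. Regularizing the policy does not overcome coupling between actions, but regularizing both players does.

Three questions remain open here. We have no matching upper bound for Theorem 2(a). Algorithm 1 relies on the episodic structure, and we do not prove a discounted version. Finally, for $m>1$ it optimizes over a nonconvex set, and we give no polynomial running time bound.

# Appendix

## A. Supporting Lemmas

The first lemma is a form of the eluder bound of Russo and Van Roy (2013).

**Lemma 1.** *Let $x_i,y_i\in\mathbb R^D$ satisfy $\|x_i\|\le X$ and $\|y_i\|\le Y$, and let $E\ge2D\log_2(2+2X^2Y^2)$ be an integer. If $|\langle x_l,y_i\rangle|\le1$ for all $l<i$ and $|\langle x_i,y_i\rangle|>\sqrt E$ for all $i$, then the sequence has fewer than $E$ terms.*

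*Proof.* Suppose it has $E$ terms, and let $\Sigma_i=Y^{-2}\mathrm{Id}+\sum_{l<i}x_lx_l^\top$. Since $y_i^\top\Sigma_iy_i\le E$, Cauchy–Schwarz gives $x_i^\top\Sigma_i^{-1}x_i>1$. Each term therefore more than doubles the determinant. With $t=E/D$, bounding the determinant by the trace gives

$$2^t<1+tX^2Y^2\le(1+t)(1+X^2Y^2)\le2^{t/2}(2+2X^2Y^2).$$

This contradicts the assumption on $E$. □

**Lemma 2.** *If $\hat\pi_a\propto e^{-q_a/\tau}$ and $\|v\|_\infty\le\delta$, then*

$$0\le\mathrm{smin}(q)+\langle\hat\pi,v\rangle-\mathrm{smin}(q+v)\le\delta^2/(2\tau).$$

*Proof.* The expression equals $\langle\hat\pi,v\rangle+\tau\ln\sum_a\hat\pi_ae^{-v_a/\tau}$. Apply Jensen's inequality and Hoeffding's lemma. □

## B. Proof of Proposition 2

**Case (i).** Let $Q_a(M)=\max_{w\in W_a}\langle w,M_a\rangle$, so that $G_s(M)=\mathrm{smin}(Q(M))$. Let $\hat\xi$ be a vertex maximizing every row of $\widehat M$, and let $\hat\pi_a\propto e^{-Q_a(\widehat M)/\tau}$. This pair is a saddle point.

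Keep a vertex $v$ of $W$ if $\langle v_a,\widehat M_a\rangle\ge Q_a(\widehat M)-2\delta$ for all $a\in\mathcal A(s)$. For each kept vertex define

$$g_v(M)=G_s(\widehat M)+\sum_a\hat\pi_a\big(\langle v_a,M_a\rangle-Q_a(\widehat M)\big).$$

The map $g_1=g_{\hat\xi}$ has the stated form and is the largest at $\widehat M$.

Let $\|M-\widehat M\|_\infty\le\delta$. A vertex maximizing every row of $M$ is kept, so

$$\max_v g_v(M)=G_s(\widehat M)+\langle\hat\pi,Q(M)-Q(\widehat M)\rangle.$$

By Lemma 2 this is within $\delta^2/(2\tau)$ of $G_s(M)$. Every kept vertex satisfies $\langle v_a,M_a\rangle\ge Q_a(M)-4\delta$, which gives the last claim.

**Case (ii).** Take any saddle point and use $g_1$ alone. Fixing $\hat\xi$ and applying Lemma 2 gives $G_s(M)\ge g_1(M)-\delta^2/(2\tau)$.

Let $F$ have rows $\hat\pi_a(M-\widehat M)_a$ for $a\in\mathcal A(s)$ and zero rows otherwise. Then $\|F\|^2\le k\delta^2$. Fixing $\hat\pi$ and using strong concavity in $\xi$ gives

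$$G_s(M)\le G_s(\widehat M)+\max_{\xi\in W}\Big[\langle F,\xi\rangle-\frac\tau2\|\xi-\hat\xi\|^2\Big]\le g_1(M)+\frac{k\delta^2}{2\tau}.\qquad□$$

## C. Proof of Theorem 1

Choose

$$n_1=\lceil200H^3E\ln(6HE/\beta)\rceil,\qquad n_0=\mathcal O\big(dB^2\Gamma^2\delta^{-2}\ln(2AkdHEn_1/\beta)\big).$$

The algorithm makes at most $3HE\cdot n_1H\cdot Akn_0$ queries. Since $d,H,E\le\Gamma$, this is the stated bound.

Apply Hoeffding's inequality to every coordinate of $(c,\phi(s'))$. With probability at least $1-\beta/2$, every execution of step (a) satisfies

$$\|\widetilde M(\theta^*)-M_s[V^*]\|_\infty\le\delta/\Gamma+\zeta.\tag{3}$$

We assume (3) and show, in order of time, that no constraint removes $\theta^*$. Suppose $\theta^*\in\Theta$ when a pass starts. The set $\Theta$ does not change before the pass returns or is interrupted in (b) or (c).

**Step 1: Product constraints are valid.** On reaching (c), all sampled successors have width at most $\delta$. Hence $\|\widetilde M(\theta^*)-\widehat M\|_\infty\le\delta$. Proposition 2, the Bellman equation and (3) give

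$$\big|\max_i\rho_i(\theta^*)\big|\le\frac{k\delta^2}{\tau}+\frac\delta\Gamma+2\zeta\le\frac{4\delta}\Gamma\le\delta_1.\tag{4}$$

Proposition 2 also gives $|\rho_i(\theta^*)|\le4\delta+\delta_1\le5\delta$ for every $i$. Thus $R(\theta)=\prod_i(\rho_i(\theta)/(5\delta))$ satisfies $|R(\theta^*)|\le1/\Gamma$.

**Step 2: Returned values are accurate.** Let $D(s)=\phi(s)^\top(\theta^+-\theta^*)$. Optimism gives $D(s_0)\ge0$. Conditionally on everything preceding a move in (d), the form of $g_1$ and (4) imply

$$\mathbb E[D(s')]-D(s)=\rho_1(\theta^+)-\rho_1(\theta^*)\ge-2\delta_1.$$

Also $|D(s')|\le\delta$ by the width test. A pass has at most $n_1H$ moves. By the Azuma–Hoeffding inequality, the sum of $D(s')-\mathbb E[D(s')]$ over the pass is below $-n_1\delta_1$ with probability at most

$$\exp\big(-n_1\delta_1^2/(2H\delta^2)\big)\le\beta/(6HE).$$

Excluding this event for all passes costs at most $\beta/2$.

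In a completed pass, the increments of $D$ sum to $-n_1D(s_0)$, because $D(\perp)=0$. Therefore

$$0\le D(s_0)\le(2H+1)\delta_1\le\delta_0.$$

So the constraints added in (b) also retain $\theta^*$.

**Step 3: The pass limit is not exceeded.** Recursive calls go to strictly later layers, so two calls in the same layer are never nested. For the recursive calls in one layer, let $x_i=\phi(s_i')/(2\delta_0)$, and let $y_i$ be a difference of two parameters witnessing width above $\delta$. Both parameters satisfy all earlier constraints from that layer. Lemma 1 and (2) give fewer than $E$ calls per layer.

At a failed test in (c), every $\rho_i(\theta^+)$ is below $-\delta_1$. Hence

$$|R(\theta^+)|>(\delta_1/(5\delta))^m=\sqrt E/\Gamma.$$

The linear part of $\rho_i$ has norm at most 2, and its constant term has magnitude at most $5\delta+2B$. After padding with constant factors, we can write $\Gamma R(\theta)=\langle x,(1,\theta)^{\otimes m}\rangle$ with $\|x\|\le\Gamma(2B/\delta)^m$. Also $\|(1,\theta^+)^{\otimes m}\|\le(2B)^m$, and $\theta^+$ satisfies all earlier product constraints. Lemma 1 and (2) give fewer than $E$ failed tests in total.

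Every pass ends in a recursive call, a failed test or a return. There are therefore at most $3HE$ passes.

**Step 4: Outputs.** The value error is at most $\delta_0+\zeta\le\epsilon$. At the last visit to $s_0$, the width test and (3) give $\|\widehat M-M_{s_0}[V^*]\|_\infty\le3\delta$. Hence $\hat\pi$ has regret at most $6\delta\le\epsilon/(2H)$.

Any action distribution has regret at most $6B+\ln A$, since $\|M_s[V^*]\|_\infty\le3B$. Regret is convex in the distribution. For the stated $\beta$, the mean output at each state thus has regret at most $\epsilon/H$. Backward induction over the layers gives $V^\pi\le V^*+\epsilon$. □

## D. Proof of Proposition 3

**Non-product polytopes.** We first show that some edge of $W$ has a direction with at least two nonzero rows. Suppose not, and let a vertex $v$ maximize $\langle\xi,M\rangle$ over $W$. No edge leaving $v$ increases this objective. Each edge changes only one row, so no edge increases any single term $\langle\xi_a,M_a\rangle$. Hence $v$ maximizes every term. Thus $W$ has the same support function as the product of its projections, a contradiction.

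Write such an edge as $[\xi^0-e,\xi^0+e]$. The matrices $Z$ whose maximizers over $W$ form exactly this edge are a nonempty open subset of $e^\perp$. The conditions $\langle e_a,Z_a\rangle=0$ for all $a$ define a proper subspace of $e^\perp$. We can therefore choose such a $Z$ for which $\sigma_a=\langle e_a,Z_a\rangle$ has mean 0 and mean square 1.

Choose $U$ so that $\nu_a=\langle e_a,U_a\rangle$ has mean 1. Adding constants to rows changes neither these numbers nor the maximizers, so assume $\langle\xi^0_a,Z_a\rangle=\langle\xi^0_a,U_a\rangle=0$.

At $\xi=\xi^0+(\omega/b)e$ with $|\omega|\le b$, the objective in (1) equals $\tau\Lambda(\omega,t)$, where

$$\Lambda(\omega,t)=-\ln\mathrm{mean}_a\,e^{-\omega(\sigma_a+t\nu_a)}=\omega t-\omega^2/2+\mathcal O\big((|\omega|+|t|)^3\big).$$

The analytic implicit function theorem gives a stationary point $\omega(t)=t+\mathcal O(t^2)$. Set $I(t)=\Lambda(\omega(t),t)=t^2/2+\mathcal O(t^3)$. For small $b$ and $|t|\le b/2$, we have $|\omega(t)|<b$.

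At this point the gradient of the objective is orthogonal to $e$. It is a positive multiple of $(\pi_a(Z_a+tU_a))_a$, where the Gibbs weights $\pi$ tend to uniform as $b\to0$. Every vertex $v$ outside the edge satisfies $\langle Z,v-\xi^0\rangle<0$, so the same holds for the gradient when $b$ is small. By concavity, the point maximizes the objective over all of $W$.

**Shared sets.** Choose $u\in\mathbb R^k$ with $\{\langle w,u\rangle:w\in\Xi\}=[-1,1]$. Take $Z_a=\sigma_au$ and $U_a=u$, where $\sigma$ has mean 0 and mean square 1. The objective is $\tau\Lambda(\omega,t)$ with $\nu_a=1$ and $\omega=b\langle w,u\rangle\in[-b,b]$. It is concave in $\omega$, so the same stationary point is optimal. □

## E. Proof of Theorem 2

### E.1. A Tree of Polynomials

Some projection $W_{a_0}$ has more than one point. Choose $u\in\mathbb R^k$ with $\{\langle w,u\rangle:w\in W_{a_0}\}=[-1,1]$. Take $C\ge1$ with $\|u\|_\infty,\|U\|_\infty\le C$ and $|I_l|\le C^l$ for all $l$. Set

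$$K=4C^3,\qquad\eta=1/(80KC^3).$$

The integers $n\le N^{1/5}$ and $L\ge2$ are chosen in Section E.4. Let $I_{\le L}$ be the Taylor polynomial of $I$ of degree $L$.

All polynomials in $x\in\{\pm1\}^n$ are reduced using $x_i^2=1$. For a linear form $\ell=\sum_i\ell_ix_i$, write $[\ell]=n\max_i|\ell_i|$.

We build a tree that does not depend on $x$. Each node $s$ has a **label** $P_s(x)$, a polynomial of degree at most $L$ with zero constant term. An internal node also has a polynomial **entry** for each available pair $(a,j)$. The constant term of this entry is denoted $c(s,a,j)$, and the rest is the label of the corresponding child.

A **sign step** with index $i$ and multiplier $q(x)$ has the single action $a_0$ and entries

$$P_s+q\,(u_jx_i-1),\qquad j=1,\dots,k.$$

Applying $G_s$ gives $P_s-q+|q|$, which equals $P_s$ whenever $q\ge0$.

The tree is divided into rounds. A round starts with label $\mu y$, where $y$ is linear, $[y]\le1$ and $\mu\le1/4$. Put $\alpha=\mu/\sqrt N$. Below, labels are written up to constants, and $u^{(i)}$ is the coordinate of $u$ on the branch taken at step $i$ of the current phase.

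**Phase 1: Create a square.** Let $z_i=\frac1n\sum_{l\le i}u^{(l)}x_l$ and $z=z_n$. For $i=1,\dots,n$, take a sign step with

$$q_i=\frac\alpha n\Big(y+2K\Big(z_{i-1}+\frac{n-i}n\Big)+3KC\eta\Big).$$

Call this node **typical** for $x$ if $|y|\le\eta$ and $|z_{i-1}|\le C\eta$. In that case $q_i\ge0$.

We have

$$\frac2n\sum_iz_{i-1}u^{(i)}x_i=z^2-\mathrm{const},\qquad\sum_iz_{i-1}=\sum_i\frac{n-i}{n}u^{(i)}x_i.$$

Summing the changes $q_i(u^{(i)}x_i-1)$ and setting $\ell=z+y/(2K)$, we obtain the label

$$(\mu-\alpha)y+\alpha K\ell^2-\frac{\alpha y^2}{4K}+3KC\eta\alpha z.\tag{5}$$

Here $[z]\le C$ and $[\ell]\le2C$.

**Phase 2: Remove the square.** Put $\lambda=\sqrt{2K\alpha/\tau}$, $b=4C\eta\lambda$ and $t=\lambda\ell$. Since $\lambda=\mathcal O(N^{-9/40})$, large $N$ gives $b\le b_0$ and $C\lambda\le N^{-1/5}$. Use one node with all $A$ actions and entries

$$P_s-\tau I_{\le L}(t)+\tau bZ_{aj}+\tau b\,t\,U_{aj}.\tag{6}$$

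Call it typical if $|\ell|\le2C\eta$, which means $|t|\le b/2$. By Proposition 3, applying $G_s$ then gives $P_s(x)+e_s(x)$, where

$$|e_s(x)|=\tau|I(t)-I_{\le L}(t)|\le2(C\lambda)^{L+1}\le N^{-L/5}.\tag{7}$$

In each child the term $\alpha K\ell^2$ of (5) cancels. The new linear term $\tau btU_{aj}$ has $[\cdot]\le16KC^3\eta\alpha$. The remaining higher order terms form the polynomial

$$J=-\frac{\alpha y^2}{4K}-\tau\sum_{l=3}^LI_l\lambda^l\ell^l.$$

**Phase 3: Remove $J$.** Write $J=\sum_SJ_S\prod_{i\in S}x_i$ and $\kappa_i=\sum_{S\ni i}C^{|S|}|J_S|$. Among the $n^l$ terms in the expansion of an $l$-th power, at most $l\,n^{l-1}$ contain index $i$. Thus, for large $N$,

$$n\kappa_i\le\frac{C^2\alpha}{2K}+\tau\sum_{l\ge3}l\,(2C^3\lambda)^l\le\frac{C^2\alpha}K,$$

because the second term is $\mathcal O(\tau\lambda^3)=o(\alpha)$.

For $i=1,\dots,n$, consider $J$ with $x_1,\dots,x_{i-1}$ replaced by $u^{(1)},\dots,u^{(i-1)}$. Write it as $J_0+J_1x_i$, with $J_0,J_1$ free of $x_i$. Then $|J_1|\le\kappa_i$ on the cube.

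Take a sign step with $q=\kappa_i+J_1x_i\ge0$. This node is typical for every $x$. Up to a constant, the step replaces $J_0+J_1x_i$ by

$$J_0+J_1u^{(i)}+u^{(i)}\kappa_ix_i.$$

After $n$ steps, $J$ has been replaced by a linear form with $[\cdot]\le C^3\alpha/K=\alpha/4$.

**Contraction.** The label at the end of the round is linear and satisfies

$$[P]\le\mu-\alpha+19KC^3\eta\alpha+\alpha/4\le\mu\Big(1-\frac1{2\sqrt N}\Big).$$

We use the right side as the next $\mu$. Start at a node $s_1$ with $\mu=1/4$ and $y=\frac1n\sum_ix_i$, and run $\lceil2n\sqrt N\rceil$ rounds. Every leaf then has $|P_s|\le e^{-n}$, and the depth is $\mathcal O(N^{9/10})$.

For large $N$, the absolute coefficients of every entry sum to at most $\mu+\mathcal O(\alpha)+\|\tau bZ\|_\infty\le1/2$.

### E.2. The Instances

For each $x$, define an instance $\mathcal M_x$ on the tree. All costs take values $\pm1$, so their means determine them.

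- At a leaf or a node that is not typical for $x$, every query leads to $\perp$ with mean cost $P_s(x)$.
- At any other node, $(a,j)$ leads to its child. The mean cost is $c(s,a,j)-e_s(x)$ in the **exact** version and $c(s,a,j)$ in the **approximate** version. Here $e_s=0$ at sign steps.

Backward induction gives $V^*(s)=P_s(x)$ in the exact version. By (7), it gives $|V^*(s)-P_s(x)|\le N^{1-L/5}$ in the approximate version.

Add an initial state $s_0$ with two actions of mean cost zero, leading to $s_1$ and to $\perp$. Let $\phi(s)$ be the coefficient vector of $P_s$, and reserve one coordinate for the indicator of $s_0$. The parameter $\theta^*$ lists $V^*(s_0)$ and the nonconstant monomials of $x$ of degree at most $L$. Thus $\|\phi\|\le1$, $d\le(n+1)^L$, $B\le\sqrt d$ and $H\le N$. Neither the features nor the action sets depend on $x$.

### E.3. Indistinguishability

Draw $\chi$ uniformly from $\{\pm1\}$. Given $\chi$, draw the $x_i$ independently with mean $\chi\eta/2$. For a fixed linear form with $[\ell]\le C'$, Hoeffding's inequality gives

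$$\Pr(|\ell|>C'\eta)\le2e^{-\eta^2n/8}.$$

Hence a fixed node fails to be typical with probability at most $4e^{-\eta^2n/8}$.

Define a reference simulator that follows the tree with mean costs $c(s,a,j)$ and has mean cost zero at the leaves. The planner's run on this simulator is independent of $(\chi,x)$. Couple it with the run on $\mathcal M_x$, one query at a time. If the planner makes at most $T$ queries, the runs differ with probability at most $T\Delta$, where

$$\Delta=4e^{-\eta^2n/8}+e^{-n}+\bar e.$$

Here $\bar e$ bounds $|e_s|$ at typical nodes in the exact version, and $\bar e=0$ in the approximate version. Any guess of $\chi$ is therefore correct with probability at most $1/2+T\Delta$.

We now show that an accurate planner yields a better guess. Let $v=V^*(s_1)$. With probability at least $1-e^{-\eta^2n/32}$, we have $\chi P_{s_1}(x)\ge\eta/16$. For the parameters below and large $N$, this implies $\chi v\ge\eta/20$. Moreover,

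$$V^*(s_0)=\mathrm{smin}(v,0)=\frac v2-\tau\ln\cosh\frac v{2\tau}.$$

This value is nonnegative if $\chi=1$ and at most $-\eta/40$ if $\chi=-1$. A distribution that puts at least half its mass on the worse action has regret at least

$$\tau\ln\cosh\frac v{2\tau}\ge\ln\cosh\frac\eta{40}.$$

Set $\epsilon_W=\frac13\ln\cosh(\eta/40)<\eta/80$. Either type of planner then identifies $\chi$ with probability at least $2/3-o(1)$. Hence $T=\Omega(1/\Delta)$.

### E.4. Choice of Parameters

**Part (a).** Use the exact version with $n=\lceil\ln^2N\rceil$ and $L=\lfloor\ln N/\ln(n+1)\rfloor$. Then $d\le N$ and $\Delta=\mathcal O(N^{-L/5})$, with $L=\Omega(\ln N/\ln\ln N)$.

**Part (b).** Use the approximate version with $L=\lceil5r+5\rceil$ and $n=\lfloor N^{1/L}\rfloor-1$. Then $d\le N$, the approximation error is at most $N^{-r}$, and $\Delta=e^{-\Omega(n)}$.

**Part (c).** Use the exact version with $n=A$, $L=2$, $I_{\le2}(t)=t^2/2$, $U_a=u$ and $C=\max(1,\|u\|_\infty)$. We modify only the constant part of (6).

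Let $\sigma_a$ and $w_a$ be the nodes and weights of the $A$-point Gauss rule for the standard normal law. We use the following standard facts (Szegő, 1975).

- The rule is symmetric and exact through degree $2A-1$.
- It does not overestimate the integral of a polynomial whose $2A$-th derivative is nonnegative.
- Its weights are $w_a=(A-1)!/(A\,\mathrm{He}_{A-1}(\sigma_a)^2)$, where $\mathrm{He}$ denotes the monic Hermite polynomials.
- The zeros of $\mathrm{He}_A$ and $\mathrm{He}_{A-1}$ lie in $[-2\sqrt A,2\sqrt A]$.

The last two facts give $w_a\ge(16A)^{-A}$. Replace $\tau bZ_{aj}$ in (6) by

$$\tau b\sigma_au_j-\tau\ln(Aw_a).$$

These numbers are uniformly $o(1)$, so the coefficient bounds of Section E.1 still hold. Apart from the common term $P_s-\tau t^2/2$, applying $G_s$ now gives

$$\tau\max_{|\omega|\le b}\big(\omega t-\ln S(\omega)\big),\qquad S(\omega)=\sum_aw_ae^{-\omega\sigma_a}.$$

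Comparing power series using the first two facts shows that, for $|\omega|\le1$,

$$1\le S(\omega)\le e^{\omega^2/2},\qquad e^{\omega^2/2}-S(\omega)\le\sum_{l\ge A}\frac{(\omega^2/2)^l}{l!}\le\omega^{2A}.$$

Hence $0\le\omega^2/2-\ln S(\omega)\le\omega^{2A}$. For $|t|\le b/2$, the maximum above lies between $t^2/2$ and $t^2/2+b^{2A}$. Thus (7) improves to $|e_s|\le b^{2A}\le e^{-n}$.

Since $d\le(n+1)^2\le N$ and $\Delta=e^{-\Omega(n)}$, the claim follows. □
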